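# Korpelevich's method for Lipschitz accretive operators: divergence in a uniformly convex, 2-uniformly smooth space, and convergence under convexity of power type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for accretive variational inequalities in Banach spaces usually require a nonexpansive forward step. In Hilbert space, Korpelevich's extragradient method needs only monotonicity and Lipschitz continuity. We show that this does not carry over to the usual Banach setting. We construct a uniformly convex, 2-uniformly smooth space with a weakly continuous duality map, and a Lipschitz accretive operator on it with a unique zero. For every constant step size, the extragradient iterates from a generic starting point are unbounded. The same operator defeats every explicit linear method with constant coefficients that satisfies a stability condition and a sign condition. In the other direction, suppose that a 2-uniformly smooth space has modulus of convexity of power type. Then, for every Lipschitz accretive operator with a zero, the unconstrained extragradient method with a small constant step converges weakly, with residual $O(k^{-1/2})$. A viscosity version converges strongly to the solution of a hierarchical variational inequality.

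## 1. Introduction

Let $X$ be a real smooth Banach space with normalized duality map $J$. A mapping $A$ is *accretive* if $\langle Au-Av,J(u-v)\rangle\ge0$ for all $u,v$. Let $C\subset X$ be closed and convex, and let $Q_C$ be a sunny nonexpansive retraction onto $C$. The variational inequality (VI) asks for $x^*\in C$ with
$$\langle Ax^*,J(x-x^*)\rangle\ge0,\qquad\forall x\in C.\tag{1}$$
A general system of variational inequalities (GSVI) couples two such problems. Its solutions correspond to the fixed points of $G=Q_C(I-\lambda A)Q_C(I-\mu B)$.

The paper [1] solves the GSVI under a hierarchical constraint and lists Korpelevich's method among its ingredients. Its spaces are reflexive and strictly convex, and they are uniformly smooth or have a weakly continuous duality map. It assumes that $G$ is nonexpansive. The standard way to secure this goes back to Aoyama, Iiduka and Takahashi [2]: one works in a uniformly convex, 2-uniformly smooth space with *inverse-strongly* accretive operators. See also [9, 28].

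The purpose of Korpelevich's method [18],
$$y_k=Q_C(x_k-\lambda Ax_k),\qquad x_{k+1}=Q_C(x_k-\lambda Ay_k),\tag{2}$$
is to avoid such an assumption. In Hilbert space it converges weakly whenever $A$ is monotone and $L$-Lipschitz, (1) is solvable and $0<\lambda L<1$. Its residual is $O(k^{-1/2})$; see [14] for $C=X$.

For operators that are only Lipschitz and accretive, the classical convergence theorems use vanishing steps [7, 10] or resolvents [23]. The extragradient methods of [16, 20] concern monotone operators from $X$ into $X^*$, which form a different class. This leaves a basic question.

> In a uniformly convex, 2-uniformly smooth space, does (2), or some similar method with constant coefficients, converge for Lipschitz accretive operators once the step is small?

Theorem 3.1 answers no, already for $C=X$, where (1) is the equation $Ax=0$. A single space and a single operator defeat all step sizes and all *admissible* algorithms, as defined in Section 2. The space satisfies both alternative hypotheses of [1] at once.

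Theorem 3.2 answers yes for (2) with $C=X$, provided that the modulus of convexity is of power type. This covers the Lebesgue, Sobolev and Schatten spaces with exponent $2\le p<\infty$, and their closed subspaces and quotients. Corollary 3.3 treats the hierarchical problem in the same spaces. We do not prove convergence of (2) for $C\ne X$. The counterexample does not cover vanishing steps or viscosity terms.

The counterexample starts from the fact that discretizations can destroy positivity and contractivity, a theme of Bolley and Crouzeix [4] and Spijker [25]. We build a norm in which the lost positivity can drive a further coordinate without violating accretivity.

The convergence proof uses an inequality of Solodov–Svaiter type [24], the two-index estimates of [12, 17], and a random walk in the spirit of [3, 11]. These tools fall short by a logarithm. We remove it by an induction on scales in a frame that moves with the iterates. The near-affinity estimate follows Bruck [8], and the final weak convergence argument follows Reich [22].

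## 2. Preliminaries and Algorithms

We write $\delta_X$ and $\varrho_X$ for the moduli of convexity and smoothness. The space is 2-uniformly smooth if $\varrho_X(\tau)\le c\tau^2$. It has modulus of convexity of power type if $\delta_X(t)\ge c t^q$ for some $c>0$ and $q\ge2$. If $A:X\to X$ is Lipschitz and accretive, then $(I+rA)^{-1}$ is everywhere defined and nonexpansive for all $r>0$.

**Lemma 2.1.** ([27]) *$X$ is 2-uniformly smooth if and only if, for some $K\ge1$,*
$$\|u+v\|^2\le\|u\|^2+2\langle v,Ju\rangle+K\|v\|^2,\qquad\forall u,v\in X.\tag{3}$$
*The constant $K$ can be chosen in terms of the constant $c$ in $\varrho_X(\tau)\le c\tau^2$.*

**Lemma 2.2.** ([13]) *An $\ell_2$-sum of Banach spaces $E_n$ is uniformly convex if $\inf_n\delta_{E_n}(t)>0$ for every $t>0$.*

**Lemma 2.3.** ([5]) *Let $X$ be uniformly convex and $T:X\to X$ nonexpansive. If $u_k\rightharpoonup u$ and $u_k-Tu_k\to0$, then $Tu=u$.*

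**Lemma 2.4.** ([23]) *Let $X$ be uniformly smooth, and let $A:X\to X$ be Lipschitz and accretive with a zero. Then $(I+rA)^{-1}u\to Qu$ as $r\to\infty$, where $Q$ is the sunny nonexpansive retraction onto $A^{-1}0$.*

We next describe the algorithms. A state is $z_k\in X^m$, and its first entry is the iterate $x_k$. One step evaluates $A$ at stage points $y_k=(y_k^1,\dots,y_k^s)$:
$$y_k=\mathbf Uz_k-\mathbf L\,A(y_k),\qquad z_{k+1}=\mathbf Vz_k-\mathbf B\,A(y_k),\qquad z_0=\mathbf 1x_0.\tag{4}$$
Here $A$ acts entrywise, $\mathbf 1=(1,\dots,1)^\top$, the four matrices are real, and $\mathbf L$ is strictly lower triangular. We call (4) **admissible** if:

(C1) $\mathbf U\mathbf 1=\mathbf 1$ and $\mathbf V\mathbf 1=\mathbf 1$. The eigenvalue $1$ of $\mathbf V$ is algebraically simple, and its other eigenvalues lie in the open unit disc.

(C2) If $\ell\mathbf V=\ell$ and $\ell\mathbf 1=1$, then the row $\beta=\ell\mathbf B$ is nonnegative and nonzero.

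Step sizes are part of the matrices. Method (2) with $C=X$ has $m=1$, $s=2$ and $\beta=(0,\lambda)$. The unconstrained methods of Popov [21], Tseng [26] and Malitsky [19] are also admissible for every constant step. So are the Mann and Ishikawa [15] iterations for $T=I-A$ with constant positive parameters.

The next three lemmas serve the counterexample. Let $W$ be a finite-dimensional subspace of a space $L^6(\Omega)$, and let $E=\ell_6^d(\mathbb C)\times\mathbb R\times W$. We write $x=(p,t,h)$ and use $|p|,|h|$ for the 6-norms. With $h_-=\max(-h,0)$, put
$$g(h)=|h_-|,\qquad r(t,h)=\sqrt{t^2+g(h)^2},\qquad\kappa(t,h)=r(t,h)+t,$$
$$\mathbf a(x)=\big(|p|,\ |t|,\ |h|,\ \kappa(t,h),\ \kappa(-t,-h)\big).$$
These functions are nonnegative and sublinear. Fix $0<\eta\le1/10$. For $a\in\mathbb R_+^5$ define $F(a)\ge0$ by $\sum_i(a_i-\eta F)_+^2=F^2$. Set $N(x)=F(\mathbf a(x))$, and let $N_0(x)$ be the Euclidean length of $\mathbf a(x)$.

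**Lemma 2.5.** *$N$ is a norm, $N\le N_0\le(1+3\eta)N$, and $\mathbf a_i\le2N$ for each $i$. The norm $N$ satisfies (3) with an absolute constant. The modulus of convexity of $N_0$ has a positive lower bound independent of $d$ and $W$. Moreover, for $a\neq0$,*
$$\partial_iF(a)=\frac{(a_i-\eta F)_+}{F+\eta\sum_j(a_j-\eta F)_+}.\tag{5}$$

*Proof.* The function $F$ is the gauge of $\{a:\sum(a_i-\eta)_+^2\le1\}$, so it is sublinear and monotone. Replacing $x$ by $-x$ swaps the last two entries of $\mathbf a$. Hence $N$ is a norm. The comparisons and (5) follow from the defining equation.

The function $N_0^2$ is $|p|^2+t^2+|h|^2$ plus a convex function, and it is at most an absolute multiple of $|p|^2+t^2+|h|^2$. The uniform convexity of $L^6$ therefore gives the claim about $N_0$.

For smoothness, call a nonnegative sublinear function $\phi$ *good* if, with an absolute constant $C$,
$$\phi(y)\le CN(y),\qquad \phi(x+y)+\phi(x-y)-2\phi(x)\le CN(y)^2/\phi(x)\quad\text{when }\phi(x)>0 .$$
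The functions $|p|$, $|t|$ and $|h|$ are good. So is $g$, because $g(h\pm h')\le|-h_-\pm h'|$.

Suppose that $\Phi$ is monotone and sublinear, and satisfies
$$0\le\partial_i\Phi(a)\le a_i/\Phi(a),\qquad \Phi(a+b)\le\Phi(a)+\nabla\Phi(a)\cdot b+C|b|^2/\Phi(a).$$
Applying this to the increments at $x+y$ and $x-y$ and adding, we see that $\Phi$ of a bounded number of good functions is good. This applies to the Euclidean norm, so $r$ is good. Since $\kappa\le2r$, the function $\kappa$ is good. It also applies to $F$, because (5) is homogeneous of degree zero and is Lipschitz on $\{1/2\le F\le2\}$, uniformly in $\eta$. Thus $N$ is good, and Lemma 2.1 applies. ∎

Now let $\Omega$ be a finite disjoint union of circles. Let $W$ consist of the functions that are trigonometric polynomials of degree at most $D$ on each circle. Let $H=\delta\,d/d\omega$, where $0<\delta D\le\nu$. Bernstein's inequality gives $\|H\|\le\nu$ on $W$.

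**Lemma 2.6.** *Let $\operatorname{Re}\zeta_j\ge0$ and $|\zeta_j|\le\nu$ for $1\le j\le d$. Suppose that $b:E\to W$ satisfies:*

(i) $|b(x)-b(x')|\le\eta N(x-x')/4$;

(ii) $b(x)\ge b(x')$ *pointwise whenever* $t-t'\ge\eta|p-p'|/8$.

*Put $\Psi=\frac\nu4(r-t)$. Then*
$$A(p,t,h)=\big((\zeta_jp_j)_j,\ -\Psi(t,h),\ (\nu+H)h-\nu b(x)\big)\tag{6}$$
*is accretive for $N$, and its Lipschitz constant is at most an absolute multiple of $\nu$.*

*Proof.* The Lipschitz bound is immediate. Fix $x\ne x'$, and now write $(p,t,h)=x-x'$, $N=N(x-x')$ and $\Delta b=b(x)-b(x')$. A dot denotes the derivative at $x-x'$ in the direction $Ax-Ax'$. We must prove
$$\sum_i\partial_iF\cdot\dot{\mathbf a}_i\ge0 .$$
By (5), only the indices with $\mathbf a_i>\eta N$ contribute.

Clearly $\dot{\mathbf a}_1\ge0$. Since $\int h^5Hh=0$, we have $\dot{\mathbf a}_3\ge\nu(|h|-|\Delta b|)$, which is nonnegative if $|h|>\eta N$.

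Suppose that $\kappa>\eta N$. We claim that $\frac12(g^2)^{\displaystyle\cdot}\ge\nu g^2/2$. This is clear if $g=0$. Otherwise, since $\int h_-^5Hh=0$,
$$\tfrac12(g^2)^{\displaystyle\cdot}=\nu g^2+\nu g^{-4}\int h_-^5\,\Delta b .$$
If $g\ge\eta N/2$, then $|\Delta b|\le g/2$, and Hölder's inequality proves the claim. If $g<\eta N/2$, then $\kappa\le2t_++g$ forces $t>\eta N/4\ge\eta|p|/8$. Hence $\Delta b\ge0$, and the claim holds again.

Sublinearity of $\Psi$ gives $\dot t\ge-\Psi(t,h)=-\nu g^2/(4\kappa)$. Therefore
$$\dot\kappa=\frac{\kappa\dot t+\frac12(g^2)^{\displaystyle\cdot}}{r}\ge\frac{\nu g^2}{4r}.$$
Exchanging $x$ and $x'$ shows that the fifth term of the sum is also nonnegative.

By the same symmetry we may assume $t\ge0$. If $t>\eta N$, then $\kappa\ge r\ge t$. Thus $\partial_2F\le\partial_4F$ and $\dot{\mathbf a}_2\ge-\nu g^2/(4r)$, so the fourth term absorbs the second. ∎

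**Lemma 2.7.** *Let $\Sigma$ be a compact metric space and $\nu>0$. For each integer $l\ge0$, let $\sigma\mapsto P_{\sigma,l}$ be a continuous map into the real polynomials of some bounded degree. Suppose that for each $\sigma$ some $P_{\sigma,l}$ is nonconstant.*

*Then there are $D,\delta$ with $0<\delta D\le\nu$, finitely many nonnegative trigonometric polynomials $f_\alpha$ of degree at most $D$, and numbers $l_1,\vartheta>0$ with the following property. For every $\sigma$ there are $\alpha$ and $l\le l_1$ such that $g\big(P_{\sigma,l}(H)f_\alpha\big)\ge2\vartheta$.*

*Proof.* Let $P=P_{\sigma,l}$ have degree $n\ge1$ and leading coefficient $P_n$. For $\phi(u)=(1-au^n)^2$,
$$\big(P(d/du)\phi\big)(0)=P(0)-2a\,n!\,P_n .$$
Choose $a$ so that this equals $-2$. The value stays below $-1$ on a closed neighbourhood of $\sigma$. Finitely many such neighbourhoods cover $\Sigma$; let $\phi_\alpha$ be the corresponding polynomials.

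Put $f_\alpha(\omega)=\phi_\alpha(\delta^{-1}\sin\omega)\ge0$. Its degree does not depend on $\delta$, and $H^jf_\alpha(0)\to\phi_\alpha^{(j)}(0)$ as $\delta\to0$. For small $\delta$ the functions $P_{\sigma,l}(H)f_\alpha$ are therefore negative at $0$, throughout the corresponding neighbourhoods. Compactness gives $\vartheta$. ∎

The remaining lemmas serve the convergence theorem. For them, assume (3) and $\delta_X(t)\ge t^q/K$, with $q\ge2$ an integer.

**Lemma 2.8.** *If $y=x-a-w$ and $y'=x'-a'-w'$, then*
$$\|(x-a)-(x'-a')\|^2\le\|x-x'\|^2-2\langle a-a',J(y-y')\rangle+K\|w-w'\|^2 .\tag{7}$$

*Proof.* Expand both squared norms about $y-y'$. Use (3) for the left side and convexity for $\|x-x'\|^2$. ∎

Fix $0<\varepsilon\le1/400$ and $0\le e\le\varepsilon$. An **$e$-chain of length $n$** consists of vectors $x_0,\dots,x_n$ and $w_0,\dots,w_{n-1}$ as follows. With $a_k=x_k-x_{k+1}$ and $y_k=x_{k+1}-w_k$, there is an $\varepsilon$-Lipschitz accretive $A:X\to X$ such that
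$$\|a_k-Ay_k\|\le e,\qquad\|w_k\|\le\tfrac12\|w_{k-1}\|+\|a_k-a_{k-1}\|\ \ (k\ge1),\qquad\|w_0\|\le\sqrt\varepsilon .\tag{8}$$
The chain is **normalized** if all $\|a_k\|\le1$. Let $Z=X\oplus_2\mathbb R$, and put $D(k,j)=\|(x_k-x_j,\,j-k)\|_Z$.

**Lemma 2.9.** *A normalized $e$-chain has the following properties.*

(i) *$\|w_k\|\le\min\{\sqrt\varepsilon,\ (3/4)^k\sqrt\varepsilon+20\varepsilon\}$, so its segments are normalized $e$-chains. If its last $a_k$ has norm at most $1/2$, any extension to an $e$-chain with one more step is normalized.*

(ii) $\|x_j-x_0\|\le j(\|a_0\|+4\sqrt\varepsilon)$.

(iii) *For $0\le k<j<n$,*
$$D(k+1,j+1)\le\frac{D(k,j+1)+D(k+1,j)}2+e+K\,\frac{\|w_k\|^2+\|w_j\|^2}{j-k}.\tag{9}$$

(iv) *For $k<n$ there is a random variable $\Lambda\in\{0,\dots,k+1\}$, with $\mathbb E\Lambda=1$ and $\mathbb P(\Lambda>0)\le C/\sqrt{k+1}$ for an absolute $C$, such that*
$$\sqrt{1+\|a_k\|^2}\le\mathbb E\,D(0,\Lambda)+(2k+1)e+12K\sum_{i=0}^k\frac{\|w_{k-i}\|^2}{i+1}.\tag{10}$$

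*Proof.* (i) Since $y_k-y_{k-1}=-a_k-w_k+w_{k-1}$, any $e$-chain satisfies
$$\|a_k-a_{k-1}\|\le\varepsilon(\|a_k\|+\|w_k\|+\|w_{k-1}\|)+2e .$$
With (8) this gives $\|w_k\|\le\frac34\|w_{k-1}\|+2\varepsilon\|a_k\|+3\varepsilon$. These two inequalities imply the assertions.

(ii) Pair $y_l-y_0=x_l-y_0-a_l-w_l$ with $J(y_l-y_0)$ and use accretivity. The result is
$$\|x_{l+1}-y_0\|\le\|x_l-y_0\|+\|a_0\|+2e+2\sqrt\varepsilon .$$
Sum over $1\le l<j$, using $\|x_1-y_0\|\le\sqrt\varepsilon$.

(iii) Write $P(k,j)=(x_k-x_j,j-k)$. Let $f$ be the norming functional of $(y_k-y_j,j-k)$, a vector of norm at least $j-k$. We have
$$P(k,j+1)+P(k+1,j)-2P(k+1,j+1)=(a_k-a_j,0),$$
and $f$ is at least $-2e$ on this vector. The space $Z$ satisfies (3), so
$$D(k+1,j+1)\le\langle P(k+1,j+1),f\rangle+\frac{K\|w_k-w_j\|^2}{2(j-k)} .$$
Combining these facts gives (9).

(iv) Start at $(k,k+1)$. At each step lower one of the two indices by $1$, each with probability $1/2$. Stop when the first index is $0$ or the indices agree. Let $\Lambda$ be their final difference. The difference is a simple random walk, so $\mathbb E\Lambda=1$. If $\Lambda>0$, the walk has survived at least $k$ steps, which gives the probability bound.

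By the ballot theorem, the walk visits $(k-i,k+1-i')$, with difference $l=i+1-i'>0$, with probability at most
$$\frac l{i+i'+1}\binom{i+i'+1}{i'}2^{-i-i'} .$$
Divide by $l$. The sum over $i'$ is at most $4/(i+1)$, and the sum over $i$ is at most $4/(i'+1)$. Iterating (9) along the walk now gives (10). ∎

**Lemma 2.10.** *Let $A$ be accretive and $\varepsilon$-Lipschitz. Put $b=A(y+h)-Ay$ and $\Gamma=\langle b,Jh\rangle$. For $0<\tau\le1$ and $\rho=\tau\|h+b\|$,*
$$\|A(y+\tau h)-Ay\|\le2\Big(K\tau\rho^{q-2}(2\Gamma+K\|b\|^2)\Big)^{1/q}+\tau\|b\| .$$

*Proof.* Assume $h\ne0$. The map $R=(I+A-Ay)^{-1}$ is nonexpansive, fixes $y$, and sends $y+h+b$ to $y+h$. Put $\xi=\|h+b\|-\|h\|\ge0$. By (3),
$$\xi\le\frac{2\Gamma+K\|b\|^2}{\|h+b\|}.$$
Let $u=y+\tau(h+b)$. Both $u-y$ and $Ru-y$ have norm at most $\rho$. The norming functional of $h$ is at least $\rho-\xi$ on both. For $u-y$ this follows from $\Gamma\ge0$. For $Ru-y$ it follows from $\|y+h-Ru\|\le(1-\tau)\|h+b\|$.

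Uniform convexity gives $\|u-Ru\|^q\le K\rho^{q-1}\xi$. Finally, $A(Ru)-Ay=u-Ru$, and $\|y+\tau h-Ru\|\le\|u-Ru\|+\tau\|b\|$. ∎

## 3. Main results

**Theorem 3.1.** *There exist a separable, uniformly convex, 2-uniformly smooth Banach space $X$, whose normalized duality map is weakly sequentially continuous, and a 1-Lipschitz accretive operator $A:X\to X$ with $A^{-1}0=\{0\}$, such that the following holds. For every admissible algorithm (4), the starting points $x_0$ for which $\sup_k\|x_k\|=\infty$ form a dense $G_\delta$ subset of $X$.*

*In particular, this holds for (2) with $C=X$ and every $\lambda>0$.*

*Proof.* Steps 1–4 fix an admissible algorithm and produce finite-dimensional examples with an arbitrarily small Lipschitz constant and an arbitrarily large ratio $\|x_k\|/\|x_0\|$. Step 5 assembles them. Rescaling the operator, we may assume $\sum_i\beta_i=1$. Fix $i_*$ with $\beta_{i_*}>0$.

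**Step 1. Linear responses.** Suppose that the value used at stage $(k,i)$ is $\zeta y_k^i-\sigma_k^i$, where $\zeta\in\mathbb C$ and the $\sigma_k^i$ are inputs. Then (4) becomes
$$y_k=(I+\zeta\mathbf L)^{-1}(\mathbf Uz_k+\mathbf L\sigma_k),\qquad z_{k+1}=\mathbf M(\zeta)z_k+\mathbf B(I+\zeta\mathbf L)^{-1}\sigma_k,\tag{11}$$
where $\mathbf M(\zeta)=\mathbf V-\zeta\mathbf B(I+\zeta\mathbf L)^{-1}\mathbf U$. All entries are real polynomials in $\zeta$. For $\zeta\ne0$ and a constant input $\sigma$, the state $\mathbf 1\sigma/\zeta$ is stationary.

For small $\zeta$, the matrix $\mathbf M(\zeta)$ has a simple analytic eigenvalue $\rho(\zeta)=1-\zeta+O(\zeta^2)$. Its other eigenvalues stay in a fixed disc of radius less than $1$. So, with zero input and $z_0=\mathbf 1$,
$$y_k^i=\big(1-\gamma_i\zeta+O(\zeta^2)\big)\rho(\zeta)^k+O(|\zeta|r_0^k)\tag{12}$$
for some real $\gamma_i$ and some $r_0<1$.

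Choose $a>0$ so large that, for $\zeta=a\theta^2+\mathrm i\theta$ and all small $\theta>0$,
$$1-C\theta^2\le|\rho(\zeta)|\le1-\theta^2 .$$
Also $\arg\rho(\zeta)=-\theta(1+o(1))$. Hence there is $v_0>0$ such that, for all small $\theta$,
$$\operatorname{Im}\rho(\zeta)^k\in[v_0,1]\quad\text{for at least }\theta^{-2}/9\text{ integers }k\in(\theta^{-2}/2,\ \theta^{-2}].\tag{13}$$

Fix $\nu>0$ so small that $\mathbf M(\nu+\mathrm i\xi)$ has spectral radius less than $1$ for $|\xi|\le\nu$. Any sufficiently small $\nu$ will do.

Let $\chi(u)=\min(1,u_+)$. For $(\tau,v)\in[0,1]\times[v_0,1]$, consider (11) for times $l\in\mathbb Z$, with $\zeta=\nu+w$ and inputs
$$\sigma_l^i=\nu\,\chi\big(\tau+v(l+\gamma_i)\big).\tag{14}$$
These inputs vanish for $l\le-l_0$, where $l_0$ does not depend on $(\tau,v)$. Take the state to be zero at those times. The value of stage $i_*$ at time $l$ is a polynomial $P_{\tau,v,l}(w)$, continuous in $(\tau,v)$.

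For $|\xi|\le\nu$ we have $P_{\tau,v,l}(\mathrm i\xi)\to\nu/(\nu+\mathrm i\xi)$ as $l\to\infty$. So some $P_{\tau,v,l}$ is nonconstant, and Lemma 2.7 supplies $D,\delta,f_\alpha,l_1,\vartheta$.

On one circle, system (11) with $\zeta=\nu+H$ is exponentially stable. If its inputs are $\nu f_\alpha$ times numbers in $[0,1]$, and it starts at the stationary state of such an input, then its state stays in a fixed bounded set. Choose an integer $M\ge\max(l_0,l_1)$ so large that a state in this set affects the stage values, $M$ or more steps later, by at most $\vartheta/2$.

**Step 2. The operator.** Take any $\eta\in(0,1/10]$ and any integer $d\ge1$. Put
$$\theta_j=2^{1-j}\theta_1,\qquad\zeta_j=a\theta_j^2+\mathrm i\theta_j\qquad(1\le j\le d).$$
The number $\theta_1$ will be taken small after $\eta$ and $d$ have been fixed.

Use one circle for each triple $(j,n,\alpha)$ with $1\le j\le d$ and $0\le n\le n_*$. The integer $n_*$ is chosen last. On that circle define
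$$b_{j,n,\alpha}(p,t)=c\,\theta_j\,\chi(u_j/\theta_j-n)f_\alpha,\qquad u_j=\operatorname{Re}p_j+8t/\eta,$$
where
$$c=\frac{\eta^2}{72\,C_f\,d^{1/6}},\qquad C_f=\Big(\sum_\alpha|f_\alpha|^6\Big)^{1/6}.$$
For fixed $j$ the ramps occupy nonoverlapping intervals. Therefore
$$|b(x)-b(x')|\le cC_f\big(|p-p'|+8d^{1/6}|t-t'|/\eta\big)\le\eta N(x-x')/4 .$$
Condition (ii) of Lemma 2.6 is clear. So (6) is accretive and $O(\nu)$-Lipschitz, and $A0=0$.

Start the algorithm at
$$p_0=(1,\dots,1),\qquad t_0=1,\qquad h_0=\nu(\nu+H)^{-1}b(p_0,t_0).$$
The operator $\nu(\nu+H)^{-1}$ is an average of rotations of the circles. It is therefore a contraction and preserves nonnegativity. In particular $N(x_0)\le C_0d^{1/6}$, with $C_0$ absolute.

**Step 3. Upper estimates.** In this step constants may depend on everything except $\theta_1$, $n_*$ and the time. Write the stage points as $(p_k^i,t_k^i,h_k^i)$, and put $\Psi_k^i=\Psi(t_k^i,h_k^i)\ge0$. Define
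$$\omega_k=(k+\theta_1^{-2})^{-1/2},\qquad\bar p_k=(\rho(\zeta_j)^k)_j .$$
By (12),
$$|p_k^i-\bar p_k|+|\bar p_{k+1}-\bar p_k|\le C\sum_j\theta_je^{-\theta_j^2k}\le C\omega_k .$$
Let $\bar t_k$ be the $t$-component of $\ell z_k$. Then
$$\bar t_{k+1}=\bar t_k+\sum_i\beta_i\Psi_k^i,\qquad\bar t_0=1.\tag{15}$$
Finally, put $\bar h_k=\nu(\nu+H)^{-1}b(\bar p_k,\bar t_k)\ge0$.

We prove $\Psi_k^i\le\omega_k$ by induction over the stages, in the order of their computation. Since $\omega_l/\omega_{l+1}\le1+\theta_1^2$, for small $\theta_1$ an exponentially weighted sum of past values of $\omega_l$ or $\omega_l^2$ is $O(\omega_k)$ or $O(\omega_k^2)$, respectively.

Assume the bound at all earlier stages. By (C1), the current and earlier stages satisfy $|t_l^{i'}-\bar t_l|\le C\omega_l$. In particular $t_k^i\ge1/2$. Also $\bar t_{l+1}-\bar t_l\le\omega_l$ for $l<k$.

The difference between the $h$-state and $\mathbf 1\bar h_l$ starts at zero and obeys the stable system (11). Its inputs are $\nu b(p_l^{i'},t_l^{i'})-\nu b(\bar p_l,\bar t_l)$, and there is an extra term $-\mathbf 1(\bar h_{l+1}-\bar h_l)$. All of these are $O(\omega_l)$. The system acts identically on each circle, so its constants do not depend on $n_*$. It follows that
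$$g(h_k^i)\le|h_k^i-\bar h_k|\le C\omega_k,\qquad\Psi_k^i\le\frac{\nu g(h_k^i)^2}{8t_k^i}\le C\omega_k^2 .$$
For small $\theta_1$ this closes the induction. Using the improved bound on $\Psi$, we get
$$|t_k^i-\bar t_k|+|\bar t_{k+1}-\bar t_k|\le C\omega_k^2 .\tag{16}$$
The $t$-component of $x_k$ is also within $C\omega_k^2$ of $\bar t_k$. These estimates are independent of $n_*$. We can thus choose $n_*$ larger than $(1+8\bar t_k/\eta)/\theta_d$ for all $k\le\theta_d^{-2}$.

**Step 4. Accumulation.** Fix $j$ and an integer $k$ as in (13), for $\theta=\theta_j$. Put
$$v=\operatorname{Im}\rho(\zeta_j)^k,\qquad n+\tau=\frac{\operatorname{Re}\rho(\zeta_j)^k+8\bar t_k/\eta}{\theta_j},$$
with $n$ an integer and $\tau\in[0,1)$. Then $0\le n\le n_*$.

For $|l|\le M$ we have $\omega_{k+l}=O(\theta_j)$. By (12) and (16), at stage $(k+l,i)$,
$$u_j/\theta_j-n=\tau+v(l+\gamma_i)+O(\theta_j).$$
After division by $c\theta_j$, the component of $h$ on the circle $(j,n,\alpha)$ thus receives the inputs (14) times $f_\alpha$, up to $O(\theta_j)$. By the choice of $M$, if $\theta_1$ is small and $0\le l\le l_1$, its value at stage $(k+l,i_*)$ is within $\vartheta$ of $P_{\tau,v,l}(H)f_\alpha$. Lemma 2.7 gives some $l\in[0,M]$ with
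$$g(h_{k+l}^{i_*})\ge\vartheta c\theta_j .\tag{17}$$

For each $j$, this yields at least $\theta_j^{-2}/(9(M+1))$ distinct times at which (17) holds. The times obtained for different $j$ are disjoint when $\theta_1$ is small.

By Step 3, $r+t\le4\bar t_k$ at all stages of step $k$. So (15) implies
$$\bar t_{k+1}^2-\bar t_k^2\ge2\bar t_k\beta_{i_*}\Psi_k^{i_*}\ge\beta_{i_*}\nu\,g(h_k^{i_*})^2/8 .$$
Summing over the times found above, we obtain a $k$ with $\bar t_k^2\ge c_1c^2d$. Consequently
$$\frac{N(x_k)}{N(x_0)}\ge c_2\,\eta^2d^{1/6},\tag{18}$$
where $c_1,c_2>0$ do not depend on $\eta$ or $d$. For fixed $\nu$ and $\eta$, this ratio can be made arbitrarily large.

We also need strict convexity. Replace $A$ by $A+\sigma I$, with $\sigma>0$ so small that the ratio in (18) decreases by a factor of at most $2$. Replace $N$ by $(N^2+\mu|\cdot|_e^2)^{1/2}$, where $|\cdot|_e\le N$ is a Euclidean norm and $0<\mu\le\min(\eta,\sigma/2)$.

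The new norm is strictly convex and satisfies (3) with the same absolute constant. We may assume that $A+\sigma I$ is 1-Lipschitz for $N$. The new accretivity pairing is then at least $(\sigma-\mu)N(x-x')^2$, so the new operator is strongly accretive.

**Step 5. One space and one operator.** For fixed $m$ and $s$, the admissible algorithms form a locally closed subset of a Euclidean space. The set of all admissible algorithms is therefore an increasing union of compact sets $\mathcal K_n$.

For a fixed example and a fixed $k$, the iterate $x_k$ depends continuously on the coefficients of the algorithm. By compactness, for each $n$ there are finitely many examples, said to be of *level* $n$, with these properties:

- each has $\eta\le1/n$ and Lipschitz constant at most $1/n$;
- every algorithm in $\mathcal K_n$ has $\|x_k\|>n\|x_0\|$ in one of them, for its designated $x_0$ and some $k$.

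Replacing each operator by $rA(\cdot/r)$ for a suitable $r>0$, we arrange that $\|x_0\|=n^{-1/2}$.

Let $X$ be the $\ell_2$-sum of all these spaces, and let $A$ be the direct sum of their operators. The duality map acts blockwise. So $A$ is accretive and 1-Lipschitz, $A^{-1}0=\{0\}$, and (3) holds. Since the blocks are finite-dimensional and smooth, $J$ is weakly sequentially continuous.

The norms of level $n$ are within a factor $1+O(1/n)$ of the corresponding norms $N_0$. By Lemma 2.5, for each $t>0$ their moduli of convexity at $t$ are bounded below for all large $n$. The finitely many remaining blocks are strictly convex and finite-dimensional. Lemma 2.2 shows that $X$ is uniformly convex.

Now fix an admissible algorithm. For each large $j$, select a block of level $4^j$ that works for it. Its designated starting point has norm $2^{-j}$, and a later iterate has norm greater than $2^j$. Any point of $X$ that agrees with these starting points for all large $j$ has an unbounded orbit. Such points are dense. Finally, the set $\bigcap_n\bigcup_k\{x_0:\|x_k\|>n\}$ is a $G_\delta$. ∎

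**Theorem 3.2.** *Let $X$ be 2-uniformly smooth with modulus of convexity of power type. There are constants $\varepsilon_X,C_X>0$ with the following property. Let $A:X\to X$ be accretive and $L$-Lipschitz with $A^{-1}0\ne\emptyset$, and let $0<\lambda L\le\varepsilon_X$. For any $x_0\in X$, the sequence defined by*
$$y_k=x_k-\lambda Ax_k,\qquad x_{k+1}=x_k-\lambda Ay_k\tag{19}$$
*converges weakly to a zero of $A$. Moreover, for every zero $z$ and every $k\ge0$,*
$$\|x_k-z\|\le\sqrt2\,\|x_0-z\|,\qquad\|Ax_k\|\le\frac{C_X\|x_0-z\|}{\lambda\sqrt{k+1}} .\tag{20}$$

*Proof.* Choose $K$ and $q$ as before Lemma 2.8. Constants depend only on $X$, and $\varepsilon=\varepsilon_X$ is taken sufficiently small in terms of them. Set
$$s=4q+1,\qquad\theta^2=\frac1{12s},\qquad N_0=\lceil1/\varepsilon\rceil,\qquad N_{i+1}=N_i^{3s},\qquad\gamma_i=\varepsilon(6s)^{-i}.$$
The heart of the proof is the following assertion.

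**(H$_i$)** *Every normalized $e$-chain of length at most $N_i$, with $e\le N_i^{-2}$, satisfies $\sum_k\|w_k\|^2\le\gamma_iN_i$.*

Lemma 2.9(i) gives (H$_0$). For $l\ge1$, put $\gamma(l)=\gamma_j$, where $j$ is the largest index with $N_j\le l$, or $j=0$ if there is none. Then
$$\sum_{r\ge0}\gamma(2^r)\le C\varepsilon\log(1/\varepsilon).\tag{21}$$

**Step 1. Stability of the speed.** Assume (H$_0$), …, (H$_i$). Consider a normalized $e$-chain of length at most $N_i$, with $e\le N_i^{-2}$. For $l\le N_i$, cutting into pieces shows that
$$\sum_{k\in I}\|w_k\|^2\le2l\gamma(l)\quad\text{for every interval $I$ of at most $l$ indices}.\tag{22}$$
Grouping dyadically and using (21), we see that the last two terms of (10) add up to at most $C\varepsilon\log(1/\varepsilon)$. Lemma 2.9(ii) and $\mathbb E\Lambda=1$ now give
$$\sqrt{1+\|a_k\|^2}\le\sqrt{1+(\|a_0\|+4\sqrt\varepsilon)^2}+C\varepsilon\log(1/\varepsilon).$$
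If $\|a_0\|\le1/4$, this implies $\|a_k\|\le1/2$. By induction on $k$ and the extension statement in Lemma 2.9(i), we obtain:

**(S$_i$)** *Every $e$-chain of length at most $N_i$, with $e\le N_i^{-2}$ and $\|a_0\|\le1/4$, has $\|a_k\|\le1/2$ throughout.*

**Step 2. Proof of (H$_{i+1}$).** Put $M=N_i$, $m=M^s$ and $n=m^3=N_{i+1}$. Take a normalized $e$-chain of length $n'\le n$, with $e\le n^{-2}$. By (H$_i$), $\sum\|w_k\|^2\le2\gamma_in$. Define
$$\bar a_k=\frac{x_k-x_{k+m}}m,\qquad\Gamma_l=\langle Ay_{l+m}-Ay_l,\,J(y_{l+m}-y_l)\rangle\ge0 .$$
Fix $k_1$ with $(3/4)^{k_1}\le\theta/2$. Call $k$ *good* if
$$k_1\le k\le n'-m-M,\qquad\|a_k-\bar a_k\|\le\theta/4,\qquad\sum_{l=k}^{k+M-1}\Gamma_l\le M^2 .\tag{23}$$

We first show that at most $\theta^2n$ integers $k\in(-M,n')$ fail to be good. This is trivial if $n'\le m+M$, so assume otherwise. The first condition excludes at most $k_1+m+2M$ integers.

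For the second condition, put $d(l)=\sum_{k=0}^{n'-l}D(k,k+l)$. Sum (9) over $k$, with $j=k+l$. For $1\le l<m$ this gives
$$d(l+1)-2d(l)+d(l-1)\ge-C(l+ne+\gamma_in/l).$$
The triangle defects
$$\Delta_k=D(k,k+1)+D(k+1,k+m)-D(k,k+m)\ge0$$
therefore satisfy
$$\sum_k\Delta_k\le d(1)+d(m-1)-d(m)\le C(m^2+nme+\gamma_in\log m)\le Cn\varepsilon\log(1/\varepsilon).$$
If $f$ norms $(\bar a_k,1)$ in $Z$, then
$$\|(a_k,1)\|_Z-\langle(a_k,1),f\rangle\le\Delta_k .$$
Both vectors have last coordinate $1$ and norm at most $\sqrt2$. By uniform convexity of $Z$, there is a constant $\Delta_*>0$ such that $\Delta_k<\Delta_*$ implies $\|a_k-\bar a_k\|\le\theta/4$. The second condition thus excludes at most $Cn\varepsilon\log(1/\varepsilon)$ integers.

For the third condition, apply (7) to steps $l$ and $l+m$, and telescope:
$$\sum_l\Gamma_l\le m^2/2+2K\varepsilon n+4men\le n .$$
So the third condition excludes at most $n/M$ integers. For small $\varepsilon$, the claimed count follows.

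Now fix a good $k$, and put $\bar a=\bar a_k$. For $0\le j<M$, let
$$l=k+j,\qquad h=y_{l+m}-y_l,\qquad\tau=(M-j)/m .$$
Then
$$\|h+m\bar a\|\le2M+2,\qquad\|h\|\le2m,\qquad\|Ay_{l+m}-Ay_l\|\le4,\qquad\Gamma_l\le M^2 .$$
Lemma 2.10 and the Lipschitz bound give
$$\|A(y_l-(M-j)\bar a)-Ay_l\|\le C\Big(\frac{M^{q+1}}m\Big)^{1/q}+C\frac{M^2}m\le CM^{-3}.\tag{24}$$

We pass to a moving frame by setting
$$\tilde x_j=\frac{x_{k+j}-(M-j+1)\bar a}\theta,\qquad\tilde w_j=\frac{w_{k+j}}\theta,\qquad\tilde Au=\frac{A(\theta u)-\bar a}\theta .$$
The operator $\tilde A$ is accretive and $\varepsilon$-Lipschitz, and
$$\tilde a_j=\frac{a_{k+j}-\bar a}\theta,\qquad\tilde y_j=\frac{y_{k+j}-(M-j)\bar a}\theta .$$
By (24), $\|\tilde a_j-\tilde A\tilde y_j\|\le M^{-2}$. The second condition of (8) is preserved. Lemma 2.9(i) and $k\ge k_1$ give $\|\tilde w_0\|\le\sqrt\varepsilon$.

We thus have an $M^{-2}$-chain of length $M$ with $\|\tilde a_0\|\le1/4$. By (S$_i$) it is normalized, and (H$_i$) yields
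$$\sum_{l=k}^{k+M-1}\|w_l\|^2\le\theta^2\gamma_iM .$$
For any other $k\in(-M,n')$, the same sum, restricted to $[0,n')$, is at most $\gamma_iM$. Each index lies in exactly $M$ of these windows. Adding over $k$ gives
$$\sum_l\|w_l\|^2\le2\theta^2\gamma_in=\gamma_{i+1}n .$$
This proves (H$_{i+1}$). Consequently (22) and the conclusion of (S$_i$) hold for $0$-chains of every length.

**Step 3. Boundedness and the rate.** Replace $A$ by $\lambda A$. For (19), put
$$a_k=Ay_k,\qquad w_k=x_{k+1}-y_k=Ax_k-Ay_k .$$
The Lipschitz bound gives
$$\|w_k\|\le2\varepsilon\|a_k\|,\qquad\|w_k\|\le\varepsilon\|w_{k-1}\|+\|a_k-a_{k-1}\| .$$
If $a_j=0$, the sequence is constant from time $j$ on, and equal to a zero. Otherwise its tail from time $j$, divided by $4\|a_j\|$, is a $0$-chain whose initial speed is $1/4$. Hence
$$\|a_k\|\le2\|a_j\|\qquad(k\ge j).\tag{25}$$

Fix a zero $z$, and put $R_k=\max_{l\le k+1}\|x_l-z\|$. Apply (10) to the same chain. This time use
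$$D(0,\Lambda)\le\Lambda+\frac{R_k}{2\|a_j\|}\,1_{\{\Lambda>0\}} .$$
The result is
$$\|a_k\|^2\le\frac{C\|a_j\|R_k}{\sqrt{k-j+1}}+C\varepsilon\log(1/\varepsilon)\|a_j\|^2 .$$
For small $\varepsilon$ it follows that
$$\|a_k\|\le\frac{\|a_j\|}4+\frac{CR_k}{\sqrt{k-j+1}} .$$
Taking $j=\lfloor k/2\rfloor$ and using induction, we obtain
$$\|a_k\|\le CR_k/\sqrt{k+1}.\tag{26}$$

Split the times up to $k$ into the intervals $2^r\le l+1<2^{r+1}$. On each, divide the sequence by an upper bound for its speed, and apply (22). By (25) and (26),
$$\sum_{l\le k}\|w_l\|^2\le C\sum_{r\ge0}\gamma(2^r)\min\{R_k^2,\ 2^r\|Ax_0\|^2\}.\tag{27}$$
By (21), we can ensure that $K$ times this sum is at most $R_k^2/2$. Inequality (7), with the constant sequence $z$ as second sequence, gives
$$\|x_{l+1}-z\|^2\le\|x_l-z\|^2-2\langle Ay_l,J(y_l-z)\rangle+K\|w_l\|^2 .\tag{28}$$
Thus $R_k^2\le\|x_0-z\|^2+R_k^2/2$. This proves the first part of (20), and (26) proves the second. We also have
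$$K\sum_{l\ge0}\|w_l\|^2\le\|x_0-z\|^2 .\tag{29}$$
In particular, $\lim_k\|x_k-z\|$ exists for every zero $z$.

**Step 4. Weak convergence.** Let $T=(I+A)^{-1}$. Since $\|x_k-Tx_k\|\le\|Ax_k\|\to0$, Lemma 2.3 shows that every weak cluster point is a zero. Let $z_1,z_2$ be two such points. Fix $t\in(0,1)$, and put $u_n=tx_n+(1-t)z_1$.

Uniform convexity has the following consequence. If
$$\|v_n-z_1\|\le t\|x_n-z_1\|+o(1),\qquad\|v_n-x_n\|\le(1-t)\|x_n-z_1\|+o(1),\tag{30}$$
then $v_n-u_n\to0$. The choice $v_n=Tu_n$ satisfies (30). Since $A(Tu_n)=u_n-Tu_n$, we get $Au_n\to0$.

Let $(v_k^n)_{k\ge n}$ be the sequence (19) started from $u_n$ at time $n$. By (27) and dominated convergence, the sum of its squared terms $\|w\|^2$ tends to zero as $n\to\infty$.

Apply (7) to pairs among the sequences $(v_k^n)$, $(x_k)$ and the constant sequences $z_1,z_2$. Each mutual distance increases by at most $o(1)$ after time $n$, uniformly in $k\ge n$. Since $\|x_k-z_1\|$ converges, (30) gives $\sup_{k\ge n}\|v_k^n-u_k\|\to0$. Therefore
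$$\sup_{k\ge n}\|u_k-z_2\|\le\|u_n-z_2\|+o(1),$$
and $\lim_k\|u_k-z_2\|$ exists.

By (3) and convexity,
$$\|u_k-z_2\|^2=\|z_1-z_2\|^2+2t\langle x_k-z_1,J(z_1-z_2)\rangle+O(t^2),$$
uniformly in $k$. Letting $t\to0$ shows that $\langle x_k-z_1,J(z_1-z_2)\rangle$ converges. Along the two subsequences its limits are $0$ and $-\|z_1-z_2\|^2$. Hence $z_1=z_2$. ∎

**Corollary 3.3.** *Let $X$ and $A$ be as in Theorem 3.2, and let $f:X\to X$ be a contraction with constant $\varrho<1$. Let $0<\lambda(L+2)\le\varepsilon_X$, and let $\tau_n\in(0,1]$ tend to zero. Given $v_0\in X$, obtain $v_{n+1}$ from $v_n$ by*
$$k_n=\Big\lceil\frac{32}{\lambda(1-\varrho)\tau_n}\Big\rceil$$
*steps of (19) for the operator $A+\tau_n(I-f)$. Then $v_n$ converges strongly to the point $x^\dagger\in A^{-1}0$ that solves the hierarchical VI*
$$\langle(I-f)x^\dagger,J(z-x^\dagger)\rangle\ge0,\qquad\forall z\in A^{-1}0 .$$

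*Proof.* Let $Q$ be as in Lemma 2.4, and let $x^\dagger$ be the fixed point of the contraction $Qf$. It solves the stated VI by the characterization of sunny nonexpansive retractions.

The operator $A+\tau_n(I-f)$ has a unique zero $z_n=(I+\tau_n^{-1}A)^{-1}f(z_n)$. By Lemma 2.4,
$$(1-\varrho)\|z_n-x^\dagger\|\le\|(I+\tau_n^{-1}A)^{-1}f(x^\dagger)-x^\dagger\|\to0 .$$

The operator used in stage $n$ is strongly accretive with constant $(1-\varrho)\tau_n$. By (28) and (29), the points $y_l$ of that stage satisfy
$$\lambda(1-\varrho)\tau_n\sum_l\|y_l-z_n\|^2\le\|v_n-z_n\|^2 .$$
So some $l<k_n$ has
$$\|x_l-z_n\|\le2\|y_l-z_n\|\le2\|v_n-z_n\|/\sqrt{32}.$$
Applying (20) from time $l$ gives $\|v_{n+1}-z_n\|\le\frac12\|v_n-z_n\|$. Since $z_{n+1}-z_n\to0$, it follows that $v_n-z_n\to0$. ∎

**Remark 3.4.** The constraints of [1] can be included in Corollary 3.3. Let $G,T_1,T_2,\dots$ be nonexpansive self-mappings of $C$, and suppose that they have a common fixed point $z$ which is also a zero of $A$. By Bruck's lemma [6], their common fixed points are the fixed points of
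$$S=\Big(\tfrac12G+\sum_{i\ge1}2^{-i-1}T_i\Big)Q_C .$$
If $(A+I-S)x=0$, accretivity forces $\langle x-Sx,J(x-z)\rangle=0$. Strict convexity then gives $Sx=x$, and hence $Ax=0$. So the corollary, applied to the $(L+2)$-Lipschitz accretive operator $A+I-S$, solves the hierarchical VI over $A^{-1}0\cap\operatorname{Fix}(G)\cap\bigcap_i\operatorname{Fix}(T_i)$.

## References

[1] The source paper, on a general system of variational inequalities with a hierarchical variational inequality constraint for an infinite family of nonexpansive mappings (cited from a copy without title or author data).

[2] K. Aoyama, H. Iiduka, W. Takahashi, Weak convergence of an iterative sequence for accretive operators in Banach spaces, Fixed Point Theory Appl. 2006, Art. 35390.

[3] J.-B. Baillon, R. E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, 1996, 51–81.

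[4] C. Bolley, M. Crouzeix, Conservation de la positivité lors de la discrétisation des problèmes d'évolution paraboliques, RAIRO Anal. Numér. 12 (1978), 237–245.

[5] F. E. Browder, Semicontractive and semiaccretive nonlinear mappings in Banach spaces, Bull. Amer. Math. Soc. 74 (1968), 660–665.

[6] R. E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc. 179 (1973), 251–262.

[7] R. E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, J. Math. Anal. Appl. 48 (1974), 114–126.

[8] R. E. Bruck, A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces, Israel J. Math. 32 (1979), 107–116.

[9] L. C. Ceng, H. Gupta, Q. H. Ansari, Implicit and explicit algorithms for a system of nonlinear variational inequalities in Banach spaces, J. Nonlinear Convex Anal. 16 (2015), 965–984.

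[10] C. E. Chidume, H. Zegeye, Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps, Proc. Amer. Math. Soc. 132 (2004), 831–840.

[11] R. Cominetti, J. A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014), 757–772.

[12] M. G. Crandall, T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, Amer. J. Math. 93 (1971), 265–298.

[13] M. M. Day, Some more uniformly convex spaces, Bull. Amer. Math. Soc. 47 (1941), 504–507.

[14] E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, arXiv:2110.04261.

[15] S. Ishikawa, Fixed points by a new iteration method, Proc. Amer. Math. Soc. 44 (1974), 147–150.

[16] Z. Jouymandi, F. Moradlou, Convergence theorems by extragradient method in Banach spaces, arXiv:1509.02018.

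[17] Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, J. Math. Soc. Japan 27 (1975), 640–665.

[18] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976), 747–756.

[19] Yu. Malitsky, Projected reflected gradient methods for monotone variational inequalities, SIAM J. Optim. 25 (2015), 502–520.

[20] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004), 229–251.

[21] L. D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, Math. Notes 28 (1980), 845–848.

[22] S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, J. Math. Anal. Appl. 67 (1979), 274–276.

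[23] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287–292.

[24] M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999), 323–345.

[25] M. N. Spijker, Contractivity in the numerical solution of initial value problems, Numer. Math. 42 (1983), 271–290.

[26] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431–446.

[27] H. K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991), 1127–1138.

[28] Y. Yao, M. A. Noor, K. I. Noor, Y.-C. Liou, H. Yaqoob, Modified extragradient methods for a system of variational inequalities in Banach spaces, Acta Appl. Math. 110 (2010), 1211–1224.
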